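# Sharp Error of Multi-Factor Weighted Tensor Schatten-$p$ Factorization via Sums of Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted tensor Schatten-$p$ regularizer with weights $c(\sigma+\varepsilon)^{q-1}$, where $0<p,q\le1$, has an exact representation through the spectra of two factors when $p+q\ge1+p/(1+4p)$. This paper studies the strip $1<p+q<1+p/(1+4p)$, allowing any number $L\ge2$ of factors, any compatible factor exponents, and the same shared-weight rule. No such scheme is exact in the strip. Its worst-case error per unit of rank has order $1-p/p_{\min}$ uniformly in $L$, where $p_{\min}$ is the smallest factor exponent. For equal exponents we determine the error exactly at every depth. It is the maximum of a strictly concave scalar function over those $\tau$ for which $L\tau\mathbf I$ is a sum of $L$ orthogonal projections. The error reaches its limiting value at a finite depth. For fixed $p$ and all but countably many $q$, we identify the first such depth; it is at least five, and every integer from five upward occurs. When $p_{\min}\ge4p$, we also bound the distance between the factorized regularizer and the convex envelope of its target in the logarithms of the singular values. The main tool is a sharp trace Jensen inequality for a class of convex–concave–convex functions.

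## I. Introduction

Low-rank tensor completion often penalizes the singular values of the transform-domain frontal slices $\bar{\mathcal X}^{(i)}$. Weights that decrease with the singular value protect the dominant components. Wang, Zhang, Wang, and Wang [1] use

$$
\rho(\mathcal X)=\frac1\ell\sum_{i,j}c\big(\sigma_j(\bar{\mathcal X}^{(i)})+\varepsilon\big)^{q-1}\sigma_j(\bar{\mathcal X}^{(i)})^p, \tag{1}
$$

where $0<p,q\le1$, $c,\varepsilon>0$, and $\ell$ is the normalization constant of the transform. The penalty on a large singular value grows like $\sigma^\gamma$. We write

$$
\gamma=p+q-1,\qquad \gamma_c=\frac{p}{1+4p}.
$$

To avoid large singular value decompositions, the penalty is moved to compact factors. Let $p_1,\dots,p_L>0$ satisfy $\sum_k1/p_k=1/p$, and put $\theta_k=p/p_k$. Define

$$
\Phi_\theta(\mathcal X)=\inf_{\mathcal X=\mathcal U_1*\cdots*\mathcal U_L}\ \frac1\ell\sum_{i,j}w_{ij}\sum_{k=1}^L\theta_k\,\sigma_j(\bar{\mathcal U}_k^{(i)})^{p_k},
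\qquad
w_{ij}=c\Big(\varepsilon+\prod_{k=1}^L\sigma_j(\bar{\mathcal U}_k^{(i)})\Big)^{q-1}. \tag{2}
$$

For $L=2$, this is $p$ times the regularizer of the WS$_p$TF-I model, and [1, Theorem 1] proves that $\Phi_\theta=\rho$ when $\gamma\ge\gamma_c$. For $L>2$, (2) extends the same weight rule to the multi-factor setting of [2], [3]. Additional factors allow every $p_k$ to be at least one even when $p$ is small, so that the scalar proximal problems become convex.

The column-pair model WS$_p$TF-II of [1] represents $\rho$ for all $\gamma\ge0$. Three of its four experimental settings, $(p,q)=(0.5,0.6)$, $(0.85,0.2)$, and $(0.55,0.5)$, lie in the strip $0<\gamma<\gamma_c$. This raises the question of how closely (2) can approach (1) in the strip when the depth and exponents are free. We measure the discrepancy by

$$
\Delta(\theta)=\sup_{\mathcal X\ne0}\ \frac{\rho(\mathcal X)-\Phi_\theta(\mathcal X)}{c\,\varepsilon^\gamma\,\ell^{-1}\sum_i\operatorname{rank}\bar{\mathcal X}^{(i)}}, \tag{3}
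$$

where the slices may have any size. The contributions are as follows.

- We determine, in every dimension, the largest violation of the trace Jensen inequality for a class of convex–concave–convex functions (Theorem 1).
- In the strip, we compute (3) for equal exponents at every depth. This also gives the least possible error among all schemes with $p_{\min}\ge Kp$, for each integer $K\ge2$. For arbitrary exponents we determine (3) up to constants depending only on $(p,q)$ (Theorem 2).
- We prove that the error saturates at a finite depth, and we identify the first such depth outside a countable set of $q$ (Theorem 3).
- For $p_{\min}\ge4p$, we compare $\Phi_\theta$ with a convex envelope of $\rho$. If the spectrum avoids two explicit intervals, their difference is bounded independently of the rank (Theorem 4).

Section II discusses earlier work, and Section III collects the preliminaries. Section IV states the trace inequality, Section V applies it to (2), and Section VI concludes. The proofs are in the appendices.

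## II. Related Work

### A. Factorized Schatten-$p$ Models

Xu, Lin, and Zha [2] and Shang *et al.* [3] proved unweighted multi-factor identities. The case of equal Frobenius penalties also underlies recent analyses of deep matrix factorization [4]. Chen *et al.* [5] used shared weights to factorize a reweighted nuclear norm, and [1] allowed flexible exponents. Column-separable forms [6], [1] instead rely on concavity in $\sigma$.

The factor-spectral identity of [1] rests on the product singular-value inequality [7], which requires the penalty to be convex in $\log\sigma$. This convexity holds exactly when $\gamma\ge\gamma_c$. To our knowledge, the literature contains no sharp replacement for that inequality in the strip. Table I summarizes the comparison.

**Table I. Results on factor-spectral regularizers.**

| Work | Factors | Penalty | Result |
|---|---|---|---|
| [2], [3] | any number | unweighted | exact identity |
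| [5] | two | reweighted nuclear norm | exact identity |
| [1] | two | (1) with $\gamma\ge\gamma_c$ | exact identity |
| This paper | any number | (1) with $0\le\gamma<\gamma_c$ | exact error for equal exponents; order of the error for all exponents |

### B. Horn's Problem and Sums of Projections

Matrix Jensen inequalities for convex functions are surveyed in [8]. The possible spectra of Hermitian matrices and their sum form a convex cone [9], [10]. Klyachko [11] showed that the same cone governs singular values of products. Alekseev, Meinrenken, and Woodward [12] proved the real version.

Kruglyak, Rabanovich, and Samoilenko [13], [14] classified the scalars that are sums of a given number of projections. Such decompositions are also called tight fusion frames. Our construction for Theorem 4 uses overlapping $2\times2$ blocks, in the spirit of [13] and spectral tetris [15], together with the rank-exchange step of [16, Lemma 2.4].

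Dykema, Paulsen, and Prakash [17] applied the classification to a trace optimization problem for quantum correlations. We borrow from them the use of conjugation to obtain commutation at an optimum, symmetrization by direct sums, and nonattainment at irrational parameters. The new step here is an exact reduction of a nonconvex Jensen problem over arbitrary symmetric matrices to a problem about projections.

## III. Notations and Preliminaries

### A. Basic Notation

As in [1], a real transform matrix $\mathbf T$ with $\mathbf T^\top\mathbf T=\ell\mathbf I$ acts along the third mode, and the t-product multiplies corresponding transform-domain slices. For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, all inner dimensions in (2) equal some $r\ge\max_i\operatorname{rank}\bar{\mathcal X}^{(i)}$. The results hold for every such $r$. Singular-value sequences are padded with zeros. We put $p_{\min}=\min_kp_k$, so that $\max_k\theta_k=p/p_{\min}$.

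Spectra are listed in nonincreasing order, and projections are orthogonal. In the variable $x=\log(\sigma/\varepsilon)$, each summand in (1) equals $c\varepsilon^\gamma\psi(x)$, where

$$
\psi(x)=e^{px}(1+e^x)^{q-1}. \tag{4}
$$

### B. Spectra of Sums and Products

For nonincreasing vectors $z_1,\dots,z_L,x\in\mathbb R^d$, write $(z_1,\dots,z_L;x)\in\mathcal H$ if there are real symmetric matrices with spectra $z_k$ whose sum has spectrum $x$. This condition is invariant under permutations of the $z_k$.

**Lemma 1 (Horn cone [9], [10], [12, Theorem 4.2]).** *For fixed $L$ and $d$, the set $\mathcal H$ is convex. A tuple belongs to $\mathcal H$ if and only if there are real $d\times d$ matrices with singular values $e^{z_1},\dots,e^{z_L}$ whose product has singular values $e^x$.*

Let $\Sigma_K$ be the set of $\alpha$ for which $\alpha\mathbf I$ is a sum of $K$ projections on some nonzero Hilbert space.

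**Lemma 2 (Scalar sums of projections [13], [14]).** *One has $\Sigma_1=\{0,1\}$, $\Sigma_2=\{0,1,2\}$, and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $K\ge4$,*

$$
\Sigma_K=O_K\cup\{\alpha:\alpha(K-\alpha)\ge K\}\cup(K-O_K),
$$

*where $O_K$ consists of $0$, $1$, and their iterates under $\alpha\mapsto1+1/(K-1-\alpha)$. Every rational point of $\Sigma_K$ is realized in finite dimension.*

Both orbits increase to the left endpoint of the middle interval. Thus $\Sigma_K$ is compact and its rational points are dense in it. A complex realization gives a real one of twice the dimension.

### C. The Scalar Defect Function

**Assumption 1.** The function $\psi\in C^2(\mathbb R)$ satisfies $\psi''<0$ on an interval $(u,v)$ with $u<v$, and $\psi''>0$ outside $[u,v]$. Moreover, $\psi'(-\infty)<\psi'(v)$ and $\psi'(+\infty)>\psi'(u)$.

For $\lambda\in[\psi'(v),\psi'(u)]$, let $a\le u\le m\le v\le b$ be the solutions of $\psi'=\lambda$ on the three monotone branches of $\psi'$. Define

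$$
\tau=\frac{m-a}{b-a},\qquad J(\tau)=\psi(m)-\tau\psi(b)-(1-\tau)\psi(a). \tag{5}
$$

Let $\widehat\psi$ denote the greatest convex minorant of $\psi$.

**Lemma 3 (Concavity of the defect).** *Under Assumption 1, (5) defines a strictly concave function $J\in C^1[0,1]$ with $J(0)=J(1)=0$. Let $\tau_*$ be its maximizer, with associated points $a_*,m_*,b_*$. Then $\widehat\psi$ is the common tangent to $\psi$ at $a_*$ and $b_*$ on $[a_*,b_*]$, it equals $\psi$ elsewhere, and*

$$
D_\infty:=J(\tau_*)=\max(\psi-\widehat\psi).
$$

*The function (4) is convex for $\gamma\ge\gamma_c$. For $0<\gamma<\gamma_c$, it satisfies Assumption 1 and $J(\tau)\le1-\tau$.*

The proof is in Appendix A.

## IV. A Sharp Trace Jensen Inequality

Fix positive weights $\theta_1,\dots,\theta_L$ with sum one. Let $T_\theta$ be the set of $\tau$ such that $\tau\mathbf I=\sum_k\theta_k\mathbf P_k$ for some real projections of a common finite order.

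**Theorem 1 (Largest violation of the trace Jensen inequality).** *Under Assumption 1, for every $n\ge1$,*

$$
\max_{\mathbf A_1,\dots,\mathbf A_L}\Big\{\operatorname{tr}\psi\Big(\sum_k\theta_k\mathbf A_k\Big)-\sum_k\theta_k\operatorname{tr}\psi(\mathbf A_k)\Big\}
=\max_{\mathbf P_1,\dots,\mathbf P_L}\operatorname{tr}J\Big(\sum_k\theta_k\mathbf P_k\Big). \tag{6}
$$

*Here the $\mathbf A_k$ range over all real symmetric $n\times n$ matrices and the $\mathbf P_k$ over all real $n\times n$ projections. The supremum over $n$ of $1/n$ times this value is $\sup_{\tau\in T_\theta}J(\tau)$.*

The proof is in Appendix A.

**Remark 1 (Role of noncommutativity).** For equal weights and commuting matrices, the case $n=1$ gives the best constant $\max_{0\le k\le L}J(k/L)$ per dimension. General matrices replace the integers $k$ by the set $\Sigma_L$. For example, three lines in the plane at angles of $60^\circ$ supply the point $3/2\in\Sigma_3$. From $L=5$ onward, $\Sigma_L$ contains a nondegenerate interval.

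## V. Error of the Weighted Factorization

From now on, $\psi$ is given by (4).

### A. Sharp Error at Every Depth

For $0<\gamma<\gamma_c$ and $K\ge1$, set

$$
D_K=\max_{\alpha\in\Sigma_K}J(\alpha/K). \tag{7}
$$

By concavity, only the nearest points of $\Sigma_K$ on either side of $K\tau_*$ need to be examined.

**Theorem 2 (Error of the factorized regularizer).** *Let $L\ge2$ and $0<\gamma<\gamma_c$.*

1. *For every integer $K$ with $1\le K\le p_{\min}/p$,*
$$
D_K\le\Delta(\theta)\le D_L .
$$
*In particular, equal exponents $p_k=Lp$ give $\Delta(\theta)=D_L$.*

2. *There are constants $C_1,C_2>0$, depending only on $(p,q)$, such that*
$$
C_1\Big(1-\frac p{p_{\min}}\Big)\le\Delta(\theta)\le C_2\Big(1-\frac p{p_{\min}}\Big).
$$

*Outside the open strip, for all exponents, $\Delta(\theta)=0$ if $\gamma\ge\gamma_c$, and $\Delta(\theta)=1-1/L$ if $\gamma=0$.*

The proof is in Appendix B.

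**Remark 2 (Limit of possible improvements).** No choice of depth or exponents extends the identity of [1] to any point with $0\le\gamma<\gamma_c$. In the strip, the error tends to zero only if one factor exponent tends to $p$, so that one factor keeps the original nonconvex exponent. Among all schemes with $p_{\min}\ge Kp$, where $K\ge2$, the least error is exactly $D_K$, and $K$ equal factors achieve it. For instance, if $p\le1/2$, requiring every $p_k\ge1$ forces an error of at least $D_{\lfloor1/p\rfloor}>0$.

### B. Saturation at Finite Depth

Theorem 2 gives $D_2\le D_3\le\cdots\le D_\infty$. Define

$$
K_*=\left\lceil\frac1{\tau_*(1-\tau_*)}\right\rceil .
$$

**Theorem 3 (Saturation depth).** *Fix $p$, and let $0<\gamma<\gamma_c$.*

1. *If $p_{\min}\ge K_*p$, then $\Delta(\theta)=D_\infty$.*
2. *If $\tau_*$ is irrational, then $K_*\ge5$, and $\Delta(\theta)<D_\infty$ whenever $L<K_*$. Moreover, no tensor has ratio $D_\infty$ in (3), at any depth.*
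3. *The number $\tau_*$ is a real-analytic function of $\gamma$. It tends to $0$ as $\gamma\downarrow0$ and to $1/2$ as $\gamma\uparrow\gamma_c$. Hence it is irrational for all but countably many $\gamma$, and every integer $K\ge5$ equals $K_*$ for some such $\gamma$.*

The proof is in Appendix B.

**Remark 3 (Comparison with commuting matrices).** When $\tau_*$ is irrational, the commutative constant of Remark 1 is strictly below $D_\infty$ at every depth. Saturation at depth $K_*$ is therefore a matrix phenomenon, and the worst case is approached only as the rank grows.

### C. The Induced Regularizer

The preceding results concern the worst case. To describe $\Phi_\theta$ on an individual tensor, define

$$
\widehat\rho(\mathcal X)=\frac{c\varepsilon^\gamma}{\ell}\sum_{\sigma>0}\widehat\psi\big(\log(\sigma/\varepsilon)\big),
\qquad
\zeta(\sigma)=\frac{\log(\sigma/\varepsilon)-a_*}{b_*-a_*}.
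$$

The sum runs over the nonzero singular values of all transform-domain slices.

**Theorem 4 (Convexification in logarithmic scale).** *Let $0<\gamma<\gamma_c$, and let $K$ be an integer with $4\le K\le p_{\min}/p$. Let $\nu$ be the number of nonzero singular values with $\zeta(\sigma)\in(0,2/K)\cup(1-2/K,1)$. Then*

$$
0\le\Phi_\theta(\mathcal X)-\widehat\rho(\mathcal X)\le\frac{c\varepsilon^\gamma}{\ell}\Big(n_3D_\infty+\frac{C_3\,\nu}{K^2}\Big),
\qquad C_3=2(b_*-a_*)^2\max_{[a_*,b_*]}\psi''. \tag{8}
$$

*If $\nu=0$ and, in each slice, the values $\zeta(\sigma)$ lying in $(0,1)$ have an integer sum, then $\Phi_\theta(\mathcal X)=\widehat\rho(\mathcal X)$.*

The proof is in Appendix B.

**Remark 4 (Log-determinant interpretation).** Suppose that every nonzero singular value of a slice has $\zeta(\sigma)\in[2/K,1-2/K]$. Since $\widehat\psi$ is affine there, the factorized cost at a given rank is an affine function of $\sum_j\log\sigma_j$, up to an error independent of the rank. For equal exponents, the window is already a nondegenerate interval at depth five.

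## VI. Conclusion

Within the range $\gamma\ge0$, the condition $\gamma\ge\gamma_c$ of [1] is the exact limit of shared-weight factor-spectral representations at every depth. In the strip, the sharp error for equal exponents is determined by one concave function and the scalar sums of projections. The error stops growing at a finite depth, where it equals the distance from the scalar penalty to its convex envelope in logarithmic scale.

Some questions are left open. For unequal exponents with $p_{\min}<K_*p$, we give two-sided bounds but no general formula. The error (3) is additive, and we do not determine the sharp relative error. Our results concern the global infimum in (2), so they make no claim about the limit points of a particular algorithm.

## Appendix A. Proofs for the Trace Inequality

### A. Proof of Lemma 3

The functions $a,m,b$ are continuous in $\lambda$. In the interior of the range of $\lambda$ they are $C^1$, with $a'>0$, $b'>0$, and $m'<0$. Since $\tau/(1-\tau)=(m-a)/(b-m)$, we have $\tau'<0$. At the two endpoints, $m=b$ and $m=a$, respectively. Thus $\tau$ decreases from $1$ to $0$, and $J$ is well defined and continuous, with $J(0)=J(1)=0$.

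Put $\psi_\lambda(x)=\psi(x)-\lambda x$ and $H(\lambda)=\psi_\lambda(a)-\psi_\lambda(b)$. Replacing $\psi$ by $\psi_\lambda$ does not change (5). Because $\psi_\lambda'$ vanishes at $a,m,b$,

$$
\frac{d}{d\lambda}J(\tau)=-m+\tau b+(1-\tau)a+\tau'H=\tau'H,
\qquad H'=b-a>0.
$$

Hence $J'(\tau)=H(\lambda)$. This is strictly decreasing in $\tau$ and extends continuously to the endpoints.

At the maximizer, $H(\lambda_*)=0$. The two local minima $a_*,b_*$ of $\psi_{\lambda_*}$ are therefore both global. Replacing $\psi$ by the common tangent on $[a_*,b_*]$ gives a convex minorant. Every convex minorant lies below this chord, so the result is $\widehat\psi$. The difference $\psi-\widehat\psi$ is largest at $m_*$, where it equals $J(\tau_*)$.

For (4), set $y=e^x$. As computed in [1, Appendix A],

$$
\psi'=y^p(1+y)^{q-2}(p+\gamma y),\qquad
\psi''=y^p(1+y)^{q-3}\big[p^2+\{(2p+1)\gamma-p\}y+\gamma^2y^2\big].
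$$

The discriminant of the bracket is $(\gamma-p)\{(1+4p)\gamma-p\}$. Since $\gamma\le p$, it is nonpositive for $\gamma\ge\gamma_c$, and then $\psi$ is convex. For $0<\gamma<\gamma_c$, it is positive and the middle coefficient is negative. The bracket then has two simple positive roots $e^u<e^v$. Also $\psi'>0$, $\psi'(-\infty)=0$, and $\psi'(+\infty)=\infty$. This verifies Assumption 1.

Finally, put $\xi=(1+e^x)^{-1}$ and write $\psi=g-f$, where

$$
g(x)=(1+e^x)^\gamma,\qquad f(x)=\xi^{1-\gamma}\,\frac{1-(1-\xi)^p}{\xi}.
$$

The function $g$ is convex. The function $1-(1-\xi)^p$ is convex in $\xi$ and vanishes at zero. Hence both factors of $f$ are nondecreasing in $\xi$ and lie in $[0,1]$. So $f$ is nonincreasing in $x$ with values in $[0,1]$, and

$$
J(\tau)\le\tau f(b)+(1-\tau)f(a)-f(m)\le(1-\tau)\{f(a)-f(m)\}\le1-\tau. \qquad\blacksquare
$$

### B. Proof of Theorem 1

Write $\mathbf C=\sum_k\theta_k\mathbf A_k$, and let $F$ be the expression maximized on the left of (6). It is additive over common orthogonal block decompositions. It does not change when an affine function is added to $\psi$. We use the standard fact that, for $f\in C^1$, the derivative of $\operatorname{tr}f(\mathbf A)$ in the direction $\mathbf E$ is $\operatorname{tr}(f'(\mathbf A)\mathbf E)$.

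*Step 1: Optimality conditions.* Take $R$ so large that $\psi'(-R)\le\psi'(x)\le\psi'(R)$ on $[-R,R]$. By Assumption 1, every sufficiently large $R$ has this property. Choose a maximizer of $F$ on the compact set $-R\mathbf I\preceq\mathbf A_k\preceq R\mathbf I$, and put $\mathbf Z=\psi'(\mathbf C)$.

Conjugate one $\mathbf A_k$ by $e^{t\mathbf W}$ with $\mathbf W$ skew-symmetric. Differentiation at $t=0$ gives $\operatorname{tr}(\mathbf W[\mathbf A_k,\mathbf Z])=0$. The commutator is itself skew-symmetric, so it vanishes.

Let $\mathbf z$ be a common unit eigenvector, with $\mathbf A_k\mathbf z=x\mathbf z$ and $\mathbf Z\mathbf z=\lambda\mathbf z$. The derivative of $F$ with respect to $\mathbf A_k$ along $\mathbf z\mathbf z^\top$ is $\theta_k(\lambda-\psi'(x))$. It vanishes if $|x|<R$. If $x=R$, optimality gives $\lambda\ge\psi'(R)$, while the choice of $R$ gives the reverse inequality. The case $x=-R$ is symmetric. Therefore

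$$
\psi'(\mathbf A_1)=\cdots=\psi'(\mathbf A_L)=\psi'(\mathbf C)=\mathbf Z. \tag{9}
$$

*Step 2: Reduction to a scalar mean.* Each eigenspace of $\mathbf Z$ is invariant under all $\mathbf A_k$. Fix one, with eigenvalue $\lambda$. By (9), all eigenvalues of the $\mathbf A_k$ and of $\mathbf C$ on it solve $\psi'=\lambda$. If this equation has only one solution, the block contributes zero to $F$.

Otherwise these eigenvalues belong to $\{a,m,b\}$, and $a\mathbf I\preceq\mathbf A_k\preceq b\mathbf I$ on the block. If $\mathbf C\mathbf z=a\mathbf z$, then $\sum_k\theta_k\mathbf z^\top(\mathbf A_k-a\mathbf I)\mathbf z=0$, so $\mathbf A_k\mathbf z=a\mathbf z$ for every $k$. The same holds for $b$. These two eigenspaces of $\mathbf C$ split off and contribute zero. On the remaining block, if it is nonzero, $a<m<b$ and $\mathbf C=m\mathbf I$.

*Step 3: Reduction to projections.* On such a block, let $\mathbf P_k$ and $\mathbf Q_k$ be the spectral projections of $\mathbf A_k$ for $b$ and $m$. Then

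$$
\mathbf A_k=a\mathbf I+(b-a)(\mathbf P_k+\tau\mathbf Q_k).
$$

With $\mathbf S=\sum_k\theta_k\mathbf P_k$ and $\mathbf Q=\sum_k\theta_k\mathbf Q_k$, the equation $\mathbf C=m\mathbf I$ becomes $\mathbf S=\tau(\mathbf I-\mathbf Q)$. In particular, $0\preceq\mathbf S\preceq\tau\mathbf I$.

Subtract from $\psi$ its chord over $[a,b]$. The values at $a,m,b$ become $0,J(\tau),0$, so the block contributes

$$
J(\tau)\operatorname{tr}(\mathbf I-\mathbf Q)=\frac{J(\tau)}{\tau}\operatorname{tr}\mathbf S\le\operatorname{tr}J(\mathbf S).
$$

The inequality holds because $J$ is concave and $J(0)=0$. On the blocks that contribute zero, take $\mathbf P_k=0$. Summing over blocks bounds the maximum of $F$ by the right side of (6). Since $R$ can be arbitrarily large, the bound holds for all symmetric matrices.

*Step 4: Attainment.* Choose a maximizer of $\operatorname{tr}J(\mathbf S)$ on the compact set of projection tuples. Extend $J$ to a $C^1$ function on $\mathbb R$. The conjugation argument of Step 1 shows that $J'(\mathbf S)$ commutes with every $\mathbf P_k$. Since $J'$ is injective on $[0,1]$, so does $\mathbf S$.

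On an eigenspace of $\mathbf S$ with eigenvalue $\tau$, the $\mathbf P_k$ thus restrict to projections with weighted sum $\tau\mathbf I$. In particular, $\tau\in T_\theta$. Take the points $a,m,b$ associated with $\tau$, and set $\mathbf A_k=a\mathbf I+(b-a)\mathbf P_k$ there. Then $\mathbf C=m\mathbf I$, and the block contributes $J(\tau)$ times its dimension to $F$. This proves (6).

The common value is thus a sum of $n$ terms $J(\tau)$ with $\tau\in T_\theta$. Conversely, each $\tau\in T_\theta$ gives the value $nJ(\tau)$ in some dimension $n$. The last assertion follows. $\blacksquare$

## Appendix B. Proofs for the Factorization Model

### A. Reduction to Symmetric Matrices

The infimum in (2) separates over transform-domain slices. Substituting $\mathbf U_k=\varepsilon^{\theta_k}\mathbf U_k'$ and $\mathbf X=\varepsilon\mathbf X'$ extracts the factor $c\varepsilon^\gamma$ from both (1) and (2). It therefore suffices to treat one matrix $\mathbf X$ with $c=\varepsilon=\ell=1$.

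Let $\mathbf X$ have rank $d\ge1$ and nonzero singular values $e^{x_1},\dots,e^{x_d}$. Then $\rho(\mathbf X)=\sum_j\psi(x_j)$. Define

$$
E_K(x)=\inf\Big\{\sum_{j=1}^d\psi(s_j):\ (\underbrace{s/K,\dots,s/K}_{K};x)\in\mathcal H\Big\}.
$$

Thus $s$ is feasible when some $K$ symmetric matrices with spectrum $s$ have a mean with spectrum $x$. Taking direct sums shows that $E_K$ is subadditive under merging of spectra. Also $E_K(x)\le\sum_j\psi(x_j)$.

**Lemma 4 (Comparison of factor exponents).** *Let $\gamma\ge0$.*

1. *If $K$ symmetric matrices have a mean with spectrum $x$, then the mean of their ordered spectra is feasible for $E_K(x)$.*
2. *For every integer $1\le K\le p_{\min}/p$, one has $E_L(x)\le\Phi_\theta(\mathbf X)\le E_K(x)$.*
3. *The value $\Phi_\theta(\mathbf X)$ is at least the infimum of $\sum_k\theta_k\operatorname{tr}\psi(\mathbf A_k)$ over symmetric matrices for which $\sum_k\theta_k\mathbf A_k$ has spectrum $x$.*

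*Proof.* For part 1, average the corresponding point of $\mathcal H$ over cyclic permutations of the summands and use convexity.

Next consider any factorization $\mathbf X=\mathbf U_1\cdots\mathbf U_L$. For $j\le d$, write $\sigma_j(\mathbf U_k)=e^{\theta_kz_{kj}}$ and $s_j=\sum_k\theta_kz_{kj}$. The $j$th term of its cost in (2) is

$$
G_j=\psi(s_j)M_j(p),\qquad M_j(t)=\sum_k\theta_ke^{t(z_{kj}-s_j)}.
$$

The function $M_j$ is convex, with $M_j(0)=1$ and $M_j'(0)=0$, so it is nondecreasing for $t\ge0$. The function $\log\psi$ is concave, and its slope $\beta$ at $s_j$ lies in $[\gamma,p]\subset[0,p]$. Hence $\psi(z_{kj})\le\psi(s_j)e^{\beta(z_{kj}-s_j)}$, and

$$
G_j\ge\psi(s_j),\qquad G_j\ge\psi(s_j)M_j(\beta)\ge\sum_k\theta_k\psi(z_{kj}). \tag{10}
$$

The terms with $j>d$ are nonnegative and may be dropped.

Set $V_L=(\ker\mathbf X)^\perp$ and $V_{k-1}=\mathbf U_kV_k$. All these subspaces have dimension $d$. In orthonormal bases, the restrictions $\mathbf U_k:V_k\to V_{k-1}$ are invertible matrices whose product has singular values $e^x$. Write their singular values as $e^{\theta_k\tilde z_{kj}}$. Restriction cannot increase singular values, so $\tilde z_{kj}\le z_{kj}$.

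Since $\psi$ is increasing, both lower bounds in (10) remain valid with $\tilde z_{kj}$ in place of $z_{kj}$ and $\sum_k\theta_k\tilde z_{kj}$ in place of $s_j$. Lemma 1 gives $(\theta_1\tilde z_1,\dots,\theta_L\tilde z_L;x)\in\mathcal H$. The second bound in (10) now proves part 3. The first bound and part 1 give $\Phi_\theta(\mathbf X)\ge E_L(x)$.

For the upper bound, $\theta_k\le1/K$ for all $k$, so $K\le L$. The vertices of the polytope $\{t\in\mathbb R^L:0\le t_k\le1/K,\ \sum_kt_k=1\}$ are the permutations of $(1/K,\dots,1/K,0,\dots,0)$. If $s$ is feasible for $E_K(x)$, convexity therefore gives $(\theta_1s,\dots,\theta_Ls;x)\in\mathcal H$.

Lemma 1 supplies real factors with singular values $e^{\theta_ks}$ whose product has singular values $e^x$. Adjusting the outer singular vectors and padding with zeros turns them into a factorization of $\mathbf X$. Its cost is $\sum_j\psi(s_j)$. $\blacksquare$

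### B. Proof of Theorem 2

*Part 1.* If $s$ is feasible for $E_L(x)$, Theorem 1 with equal weights gives

$$
\sum_j\psi(x_j)-\sum_j\psi(s_j)\le dD_L.
$$

By Lemma 4, $\Delta(\theta)\le D_L$.

For the lower bound, take a rational $\alpha\in\Sigma_K$ and real projections of order $n$ with $\sum_{k=1}^K\mathbf P_k=\alpha\mathbf I$. Put $\tau=\alpha/K$ and $d=Kn$. With indices modulo $K$, define

$$
\mathbf P_k'=\mathbf P_k\oplus\mathbf P_{k+1}\oplus\cdots\oplus\mathbf P_{k+K-1}.
$$

Each $\mathbf P_k'$ has rank $\alpha n=\tau d$, and their mean is $\tau\mathbf I_d$. For the points $a,m,b$ associated with $\tau$, the matrices $a\mathbf I+(b-a)\mathbf P_k'$ have a common spectrum and mean $m\mathbf I_d$. Lemma 4 applied to $\mathbf X=e^m\mathbf I_d$ yields

$$
\rho(\mathbf X)-\Phi_\theta(\mathbf X)\ge d\{\psi(m)-\tau\psi(b)-(1-\tau)\psi(a)\}=dJ(\tau).
$$

Density of the rational points in $\Sigma_K$ gives $\Delta(\theta)\ge D_K$.

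*Part 2.* Let $\eta=1-\max_k\theta_k=1-p/p_{\min}$. Part 3 of Lemma 4 and Theorem 1 give $\Delta(\theta)\le\sup_{T_\theta}J$. Suppose that $\tau\mathbf I=\sum_k\theta_k\mathbf P_k$. If the projection with the largest weight is nonzero, then $\tau\ge1-\eta$. If it is zero, then $\tau\le\eta$. In both cases $J(\tau)\le\eta\max|J'|$, so we may take $C_2=\max|J'|$.

For the lower bound, fix $x_0$ and $\delta,\mu>0$ such that $\psi''\le-\mu$ on $[x_0-\delta,x_0+\delta]$. Take the factors

$$
\mathbf U_k=\operatorname{diag}\big(e^{\theta_k(x_0+\delta)},e^{\theta_k(x_0-\delta)}\big),
$$

and reverse the two diagonal entries for a set of indices of total weight $\vartheta$. The cost is $\psi(x_0+\delta)+\psi(x_0-\delta)$. The product has logarithmic singular values $x_0\pm(1-2\vartheta)\delta$.

The function $\psi(x_0+t)+\psi(x_0-t)+\mu t^2$ is even and concave on $[-\delta,\delta]$, and hence nonincreasing in $|t|$. Comparing $t=(1-2\vartheta)\delta$ with $t=\delta$ and dividing by the rank gives

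$$
\Delta(\theta)\ge2\mu\delta^2\vartheta(1-\vartheta).
$$

If $\max_k\theta_k\ge1/3$, take $\vartheta=\max_k\theta_k$. Otherwise some partial sum $\vartheta$ lies in $[1/3,2/3]$. In both cases $\vartheta(1-\vartheta)\ge2\eta/9$, so $C_1=4\mu\delta^2/9$ suffices.

*Remaining cases.* If $\gamma\ge\gamma_c$, then $\operatorname{tr}\psi$ is convex, so $E_L(x)\ge\sum_j\psi(x_j)$. Lemma 4 with $K=1$ gives $\Phi_\theta=\rho$.

For $0<\gamma<\gamma_c$, the bound $J(\tau)\le1-\tau$ and the fact that $\Sigma_L\cap(0,1)=\varnothing$ imply $D_L\le1-1/L$. Thus every factorization has cost at least $\rho(\mathbf X)-d(1-1/L)$. Fix the factorization and let $q\downarrow1-p$. This gives $\Delta(\theta)\le1-1/L$ at $\gamma=0$.

Conversely, let $\gamma=0$, so that $\psi$ increases from $0$ to $1$. For $a<b$, let $\mathbf U_k$ be the $L\times L$ diagonal matrix with $e^{\theta_kb}$ in position $k$ and $e^{\theta_ka}$ elsewhere. The cost is $\psi(b)+(L-1)\psi(a)$, while the product has

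$$
\rho=\sum_k\psi\big(\theta_kb+(1-\theta_k)a\big).
$$

As $b\to\infty$ and then $a\to-\infty$, these quantities tend to $1$ and $L$. Hence $\Delta(\theta)\ge1-1/L$. $\blacksquare$

### C. Proof of Theorem 3

*Part 1.* We have $K_*\ge4$. The number $\alpha=K_*\tau_*$ satisfies $\alpha(K_*-\alpha)\ge K_*$, so it belongs to $\Sigma_{K_*}$. Thus $D_{K_*}=D_\infty$, and Theorem 2 gives $\Delta(\theta)=D_\infty$.

*Part 2.* Since $\tau_*\ne1/2$, we have $K_*\ge5$. By Lemma 2, an irrational $\alpha\in\Sigma_L$ must satisfy $\alpha(L-\alpha)\ge L$. If $L<K_*$, it follows that $L\tau_*\notin\Sigma_L$. Compactness of $\Sigma_L$ and strict concavity of $J$ give $\Delta(\theta)\le D_L<D_\infty$.

If a tensor had ratio $D_\infty$, so would one of its slices, say of rank $d$. By Lemma 4, the maximum in (6) with equal weights and $n=d$ would be $dJ(\tau_*)$. This forces $\sum_k\mathbf P_k=L\tau_*\mathbf I_d$. Taking traces would make $\tau_*$ rational.

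*Part 3.* The simple roots $a,m,b$ are analytic in $(\lambda,\gamma)$. The slope $\lambda_*$ is the unique zero of $H$, and $\partial H/\partial\lambda=b-a>0$. The implicit function theorem shows that $\tau_*$ is analytic in $\gamma$.

As $\gamma\downarrow0$, $\psi$ converges pointwise to $\psi_0(x)=(1+e^{-x})^{-p}$. For any $a<b$ and $0<t<1$, convexity of $\widehat\psi$ and Lemma 3 give

$$
\psi(tb+(1-t)a)-t\psi(b)-(1-t)\psi(a)\le D_\infty\le1-\tau_*.
$$

For $\psi_0$, the left side can be made arbitrarily close to one by choosing $t$ small, $a$ very negative, and then $b$ large. Hence $\tau_*\to0$.

As $\gamma\uparrow\gamma_c$, the inflection points $u,v$ tend to a common finite limit, and

$$
\psi''(x)=\gamma^2e^{px}(1+e^x)^{q-3}(e^x-e^u)(e^x-e^v).
$$

Substitute $x=(u+v)/2+t(v-u)/2$, subtract the tangent at $t=0$, and multiply by a suitable positive constant. These operations preserve $\tau_*$. By the displayed formula, the resulting functions converge to $t^4/12-t^2/2$ in $C^2$ on compact sets.

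The limiting derivative has local extreme values $\pm2/3$ and takes the values $\pm6$ at $\pm3$. The rescaled triples $(a_*,m_*,b_*)$ therefore eventually lie in $[-3,3]$. Any limit triple satisfies $a\le-1\le m\le1\le b$, has equal slopes, and has a common tangent at $a$ and $b$. Strict monotonicity of $H$ for the quartic identifies it as $(-\sqrt3,0,\sqrt3)$. Hence $\tau_*\to1/2$.

A nonconstant analytic function on an interval takes each rational value at most countably often. By continuity, $\tau_*$ takes every value in $(0,1/2)$. For any integer $K\ge5$, there is an irrational $\tau$ in this interval with $K-1<1/(\tau(1-\tau))<K$. This proves the last assertion. $\blacksquare$

### D. Proof of Theorem 4

If $s$ is feasible for $E_L(x)$, convexity of $\operatorname{tr}\widehat\psi$ gives

$$
\sum_j\psi(s_j)\ge\sum_j\widehat\psi(s_j)\ge\sum_j\widehat\psi(x_j).
$$

Lemma 4 then yields the lower bound in (8).

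For the upper bound, use $\Phi_\theta\le E_K$ and the subadditivity of $E_K$. Write $\zeta_j=(x_j-a_*)/(b_*-a_*)$. Each entry with $\zeta_j\notin[2/K,1-2/K]$ is treated as a separate block of cost $\psi(x_j)$. This equals $\widehat\psi(x_j)$ unless $\zeta_j\in(0,1)$. In that case $x_j$ is within $2(b_*-a_*)/K$ of a tangency point, and Taylor's theorem gives $\psi(x_j)-\widehat\psi(x_j)\le C_3/K^2$.

It remains to prove

$$
E_K(x)\le\sum_{j=1}^d\widehat\psi(x_j)+D_\infty \tag{11}
$$

when every $\alpha_j:=K\zeta_j$ lies in $[2,K-2]$.

*Step 1: A decomposition with at most one fractional eigenvalue.* Let $y_j$ be the fractional part of $\alpha_1+\dots+\alpha_j$, with $y_0=0$. The number $\alpha_j-y_j+y_{j-1}$ is the floor or the ceiling of $\alpha_j$. Hence

$$
N_j=\alpha_j-2-y_j+y_{j-1}\in\{0,\dots,K-4\}.
$$

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put $\mathbf e_0=\mathbf e_{d+1}=0$. Then

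$$
\operatorname{diag}(\alpha)=\operatorname{diag}(N)+\sum_{j=0}^d\mathbf R_j,
\qquad
\mathbf R_j=(1+y_j)\mathbf e_j\mathbf e_j^\top+(1-y_j)\mathbf e_{j+1}\mathbf e_{j+1}^\top .
$$

The matrix $\operatorname{diag}(N)$ is a sum of $K-4$ diagonal projections. For $0<j<d$, the matrix $\mathbf R_j$ is the sum of the projections onto the two unit vectors

$$
\sqrt{(1+y_j)/2}\;\mathbf e_j\pm\sqrt{(1-y_j)/2}\;\mathbf e_{j+1}.
$$

At the ends, $\mathbf R_0=\mathbf e_1\mathbf e_1^\top+0$ and $\mathbf R_d=\mathbf e_d\mathbf e_d^\top+y_d\,\mathbf e_d\mathbf e_d^\top$.

The $\mathbf R_j$ of equal parity have disjoint supports, so each parity class can be collected into two summands. We obtain $\operatorname{diag}(\alpha)=\sum_{k=1}^K\mathbf B_k$ with symmetric $\mathbf B_k$. All their eigenvalues belong to $\{0,1\}$, except possibly one eigenvalue of one summand, which equals $y_d$.

*Step 2: Equalizing the traces.* Among decompositions with this property, choose one that minimizes $\sum_kt_k^2$, where $t_k=\operatorname{tr}\mathbf B_k$. Only finitely many trace vectors are possible.

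Suppose that $t_k-t_l>1$. At most one trace is nonintegral, so $\lfloor t_k\rfloor>\lceil t_l\rceil$. The spaces $\ker(\mathbf B_k-\mathbf I)$ and $\ker\mathbf B_l$ have dimensions $\lfloor t_k\rfloor$ and $d-\lceil t_l\rceil$. They therefore share a unit vector $\mathbf z$. Moving $\mathbf z\mathbf z^\top$ from $\mathbf B_k$ to $\mathbf B_l$ preserves the property and decreases $\sum_kt_k^2$, a contradiction.

All traces thus differ by at most one. Since at most one is nonintegral, they lie in an interval $[h,h+1]$ with $h$ an integer. The ordered spectra of the $\mathbf B_k$ then agree, with entries in $\{0,1\}$, in all positions except possibly position $h+1$.

*Step 3: The cost.* The matrices $a_*\mathbf I+(b_*-a_*)\mathbf B_k$ have mean $\operatorname{diag}(x)$. By Lemma 4, the mean $s$ of their ordered spectra is feasible for $E_K(x)$. All entries of $s$ lie in $[a_*,b_*]$, and at most one is not an endpoint. Since $\widehat\psi$ is affine there and $\sum_js_j=\sum_jx_j$,

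$$
\sum_j\psi(s_j)\le\sum_j\widehat\psi(s_j)+D_\infty=\sum_j\widehat\psi(x_j)+D_\infty .
$$

This proves (11), and summation over the slices gives (8).

Finally, $\sum_j(s_j-a_*)/(b_*-a_*)=\sum_j\zeta_j$. If this sum is an integer, the exceptional entry must also be an endpoint, and the term $D_\infty$ is absent. This proves the equality statement. $\blacksquare$
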